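# Divergence and Optimal Summation of Residual Kernels for Rational Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a residual covariance kernel improves when its Gaussian projections are taken beyond degree two. For every nonpolynomial Schur-rational task, the degree-$k$ kernel with $M$ shared states has mean-square error $9^{k+o(k)}/M$. The cause is a constraint on all polynomial surrogates. If the poles lie at distance $b$ from real space, then $L^2$ accuracy $\exp(-b\sqrt{\theta k})$ forces every residual moment of order $p>2/\theta$ to grow exponentially. Euler summation attains this accuracy in every $L^p$ with $p<2/\theta$, so the threshold is sharp. It yields an unbiased positive-semidefinite kernel with mean-square error $\exp\{-(2b+o(1))\sqrt{2k}\}/M$, from the same coefficients and states. No polynomial surrogate of degree $k$ improves this exponent. We also determine the error of the unfiltered kernel in probability, which has phase transitions at $M=e^{2k}$ and $M=e^{8k/3}$.

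## 1 Introduction

Overlapping audits of a partly hidden table are known functions of one shared state. Linear prediction of one audit from others requires their covariance. Li (2026a) computes the first two Hermite components of each audit analytically and samples the remaining covariance on shared Gaussian states. At full residual weight, the resulting kernel is unbiased and positive semidefinite. Its mean-square error is governed by the fourth moment of the residual.

That construction extends to any degree. The audits are real analytic, so their residual energy decreases faster than every power of the degree. This suggests two questions. Does the sampling error decrease as well? Which polynomial should be removed before sampling?

The sampling error eventually increases exponentially, for every nonpolynomial task. Clearing the denominator of a residual gives a polynomial with a fixed nonzero value at a complex pole. Such a polynomial can be small where the Gaussian law is concentrated only by being large far away. Orthogonal projection is the extreme case of this trade-off. Averaging projections over a binomial truncation degree attains the best balance.

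- We prove a sharp relation between the accuracy of any polynomial surrogate and the orders of its bounded moments, in every fixed dimension.
- We construct a filtered kernel that is unbiased, positive semidefinite, and compatible with new queries. Its weights do not depend on the tasks, and its error exponent is optimal.
- We determine the sampling cost of the unfiltered kernel, and the degree at which its fourth moment starts to grow when the poles are distant.

## 2 Rational task observations

Let $Z$ be a standard Gaussian vector of shared coordinates. Task $i\le L$ reads $x_i=A_iZ$, where $A_iA_i^\top=I$, and returns $H_i(x_i)$. We omit the index when discussing one task, and write $q$ for its dimension.

The Schur-rational operators of Li (2026a) have the form $P+R^2/S$ with quadratic $P,R,S$. We allow the larger class
$$H=U/S,$$
where $U$ is any real polynomial and $S$ is a quadratic with a positive lower bound. **Throughout, no task is a polynomial.** After rescaling $U$ and $S$ together,
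$$S(x)=b^2+(x-a)^\top N(x-a),\qquad N\succeq0,\quad \|N\|_{\rm op}=1,\quad b>0.\tag{1}$$
The number $b$ is the distance from $\mathbb R^q$ to the complex zeros of $S$. Ridge regret belongs to this class unless the retrained coefficient of the hidden feature vanishes identically (Appendix A).

Write $\|\cdot\|_p$ for the standard Gaussian $L^p$ norm and $|x|$ for Euclidean length. Let $H^{(d)}$ be the Hermite component of total degree $d$, and put $\Pi_kH=\sum_{d\le k}H^{(d)}$. Constants and asymptotic terms may depend on $p$ and on the tasks, including their dimensions.

## 3 Filtered projections and a shared task kernel

Choose weights $m_d\in[0,1]$ with $m_0=1$ and $m_d=0$ for $d>k$. Define
$$r_i=H_i-\sum_{d\le k}m_dH_i^{(d)},\qquad K^{(d)}_{ij}=\mathbb E[H_i^{(d)}H_j^{(d)}].$$
Let $\widehat C_r$ be the sample covariance of the residuals on $M\ge2$ independent shared states, with divisor $M-1$. The filtered kernel is
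$$\widehat K=\sum_{d=1}^k m_d(2-m_d)K^{(d)}+\widehat C_r.\tag{2}$$
The *unfiltered* kernel has $m_d=1$ for $d\le k$. At $k=2$ it is Li's kernel with residual weight one.

**Proposition 3.1 (Filtered task kernel).** The kernel (2) is positive semidefinite and unbiased for $\operatorname{Cov}(H)$. Its analytic part requires only local Hermite coefficients. Adding tasks on the same states leaves existing entries unchanged. The normalized error $\mathcal R=M\,\mathbb E\|\widehat K-\operatorname{Cov}(H)\|_F^2$ satisfies
$$\max_i\operatorname{Var}(r_i^2)\le\mathcal R\le2L^2\max_i\|r_i\|_4^4.\tag{3}$$

### 3.1 Euler weights

For even $k$ and $0<\theta\le1$, let $J\sim\operatorname{Bin}(k/2,\theta)$ and put
$$\mathcal E_{k,\theta}H=\mathbb E_J[\Pi_{2J}H],\qquad m_d=\Pr\{2J\ge d\}.\tag{4}$$
This is Euler summation applied to pairs of consecutive Hermite components. The result is a deterministic polynomial of degree at most $k$.

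**Theorem 3.2 (Euler approximation).** There is a constant $C=C(H)$ such that, for all even $k\ge2$, $0<\theta\le1$, and $x\in\mathbb R^q$,
$$|H(x)-\mathcal E_{k,\theta}H(x)|\le\frac{Ck^C}{\theta}\exp\Big\{-b\sqrt{\theta k}+\frac{\theta|x|^2}{4}+C|x|\Big\}.\tag{5}$$
Let $p\ge2$. For fixed $\theta<2/p$, the $L^p$ error is at most $\exp\{-b\sqrt{\theta k}+O(\log k)\}$. For $\theta_k=(2/p)(1-k^{-1/4})$,
$$\|H-\mathcal E_{k,\theta_k}H\|_p\le\exp\{-b\sqrt{2k/p}+O(k^{1/4})\}.\tag{6}$$

Appendices B and C prove these statements.

## 4 Accuracy and higher moments

The next theorem applies to every way of choosing a polynomial, including projection, interpolation, and regression.

**Theorem 4.1 (Accuracy–moment trade-off).** Let $Q_k$ be real polynomials of degree at most $k$, along any sequence $k\to\infty$. Let $p\ge2$.

(a) We have $\|H-Q_k\|_p\ge\exp\{-(b+o(1))\sqrt{2k/p}\}$.

(b) Suppose $2/p<\theta\le1$ and $\|H-Q_k\|_2\le\exp\{-(b+o(1))\sqrt{\theta k}\}$. Then
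$$\liminf_k\frac1k\log\|H-Q_k\|_p\ge\frac{\pi^2p}{4(p-2)}\big(\sqrt\theta-\sqrt{2/p}\big)^2>0.\tag{7}$$

(c) If the hypothesis of (b) holds with $\theta=1$, then $\|H-Q_k\|_p^{1/k}\to\sqrt{p-1}$.

(d) For any real polynomials $F_k,G_k$ of degree at most $2k$,
$$\operatorname{Var}(H^2-F_kH-G_k)\ge\exp\{-(2b+o(1))\sqrt{2k}\}.$$

Part (a) matches (6). Thus fixed linear weights on the Hermite coefficients attain the exponent of best $L^p$ approximation. Part (b) shows that the range $p<2/\theta$ cannot be enlarged past its endpoint by any surrogate with the same accuracy.

Orthogonal projection is optimal in $L^2$, so (6) with $p=2$ places it under part (c). Its moments grow at the largest exponential rate that hypercontractivity allows.

**Corollary 4.2 (Kernel error).** Fix the tasks and let $b$ be their smallest pole distance. The following hold uniformly in $M\ge2$.

(a) The unfiltered kernel has $\mathcal R=9^{k+o(k)}$.

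(b) With Euler weights and fixed $\theta$, $\mathcal R$ tends to zero if $\theta<1/2$ and grows exponentially if $\theta>1/2$.

(c) With Euler weights and $\theta_k=(1-k^{-1/4})/2$,
$$\mathcal R=\exp\{-(2b+o(1))\sqrt{2k}\}.\tag{8}$$

(d) Consider any estimator that adds a deterministic matrix to the sample covariance of $(H_i-Q_i)_i$, with deterministic polynomials $Q_i$ of degree at most $k$. Its normalized error is at least the right side of (8).

Part (d) imposes neither unbiasedness nor positive semidefiniteness. The Euler kernel therefore keeps both properties at no cost in the exponent. Appendix D gives the proofs.

## 5 State budget and projection degree

Mean-square error is sensitive to rare states. For one task, put $r=H-\Pi_kH$. The unfiltered kernel has mean absolute error at most $2\|r\|_2^2$, so it still converges in probability as $k$ grows. The next result measures what a large sample adds.

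**Theorem 5.1 (Error in probability).** Suppose $k\to\infty$ and $k^{-1}\log M\to\mu\in(0,\infty)$. For the unfiltered kernel of one task,
$$-\frac1k\log|\widehat K-\operatorname{Var}H|\longrightarrow I(\mu)$$
in probability, where
$$I(\mu)=\begin{cases}0,&\mu\le2,\\ \sqrt{\mu(\mu-2)}-\operatorname{arcosh}(\mu-1),&2\le\mu\le8/3,\\ \mu/2-\log3,&\mu\ge8/3.\end{cases}$$

The limit does not depend on the task or its dimension. For $\mu\le2$, sampling gains no fixed power of $M$. The typical error agrees with the root-mean-square error $3^k/\sqrt M$ in exponent only for $\mu\ge8/3$. The kernel in (8) has exponent at least $\mu/2$, which exceeds $I(\mu)$ for every $\mu>0$.

Distant poles delay the divergence.

**Theorem 5.2 (Turning degree).** Fix $U\ne0$, $a$, and $N$ in (1). Let $b\to\infty$ and $k/b^2\to\kappa\in(0,\infty)$. Then
$$\frac1{b^2}\log\mathbb E r^4\longrightarrow\Lambda(\kappa)=2\max_{0<t<1}\Big\{\kappa\log(3t)-\frac t{1-t}\Big\}.$$
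The convex function $\Lambda$ has its unique minimum at $\kappa=3/4$, where it equals $-1$.

On this scale the unfiltered fourth moment falls to $e^{-b^2+o(b^2)}$ near degree $3b^2/4$ and then rises. Appendices E and F give the proofs.

## 6 Related work

Li (2026a) supplies the shared residual kernel, its fourth-moment error formula, and the Gaussian tilt of a rational task. Li (2026b) supplies the regret operator. Polynomial-chaos control variates combine analytic moments with sampled corrections (Fox and Ökten, 2021; Yang et al., 2023). Theorem 4.1(d) limits the accuracy of such corrections for second moments of rational tasks.

Pollard (1948) showed that Hermite expansions can fail to converge in Gaussian $L^p$ for every $p\ne2$. Cesàro means do not repair this failure (Askey and Hirschman, 1963). Poor higher moments have also been observed in chaos approximations (Field and Grigoriu, 2004). The factor $(p-1)^{k/2}$ occurs in hypercontractivity and in the norms of individual Hermite polynomials (Nelson, 1973; Larsson-Cohn, 2002). Here that factor is forced for every task in an analytic class and every surrogate with the optimal $L^2$ exponent.

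In one variable, the relation between strips of analyticity and root-exponential approximation is classical (Hille, 1940; Mhaskar, 1996). The one-dimensional exponent of best approximation belongs to that theory. The envelope $V$ in Appendix D is, up to a constant, the logarithmic potential of the semicircle law (Saff and Totik, 1997).

Boyd and Moore (1986) used Euler summation to accelerate Hermite function series. Conformal maps of the complex noise parameter appear in Eskenazis and Ivanisvili (2020). We know of no earlier result giving the threshold $p\theta=2$, the optimality of Euler means in Gaussian $L^p$, or the trade-off (7).

The exponential cost of sampling Hermite polynomials motivates changes of sampling law in chaos regression (Hampton and Doostan, 2015). The kernel (2) retains the shared Gaussian law. The two transitions in Theorem 5.1 follow the mechanism known for sums of random exponentials (Ben Arous et al., 2005).

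## 7 Conclusion

Higher projection degree eventually makes the mean-square error of the residual kernel diverge. Binomial weights remove the divergence and attain the best exponent available to polynomial surrogates.

These results are asymptotic and do not show that degree two is a poor choice for Li's benchmarks. Degree $k$ requires $\binom{q+k}{k}$ local coefficients, and we report no experiments. The fixed boundary value $\theta=2/p$ is not decided here.

## A Task operators and their poles

A quadratic bounded below has a positive-semidefinite quadratic part and attains its minimum. Since $H$ is not a polynomial, $S$ is not constant. This gives (1). If $S(u+iv)=0$, taking real parts gives $v^\top Nv\ge b^2$, hence $|v|\ge b$.

Rotate coordinates so that $N=\operatorname{diag}(\nu_j)$ with $\nu_1=1$. Rotations preserve the Hermite decomposition.

**Lemma A.1 (Uncancelled poles).** There are points $z=x_0+iye_1$, with $x_0$ real and $y\ge b$ arbitrarily close to $b$, such that $S(z)=0$ and $U(z)\ne0$.

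*Proof.* Write $x=(x_1,x')$ and $S=(x_1-a_1)^2+c(x')$. Dividing $U$ by $S$ in the variable $x_1$ leaves a remainder $A(x')(x_1-a_1)+B(x')$. The real polynomials $A,B$ are not both zero. Choose a real $x'$ near $a'$ where they do not both vanish. At $z=(a_1+i\sqrt{c(x')},x')$ we have $U(z)=B+iA\sqrt c\ne0$. ∎

For ridge regret, Appendix A of Li (2026a) gives $R=\beta_zS-r_0$ with $r_0$ affine. Thus $H$ is a quadratic plus $r_0^2/S$, and $r_0/S$ is the retrained hidden coefficient. Positive weights and a positive ridge make $S$ nonconstant. If $S$ divided $r_0^2\not\equiv0$, it would be proportional to $r_0^2$ and would have a real zero. Hence $H$ is a polynomial only when $r_0\equiv0$.

## B Proof of the filtered kernel

Complete $A_i$ to an orthogonal matrix. This shows that the local component $H_i^{(d)}(A_iZ)$ is also the global component of degree $d$. Components of different degrees are therefore orthogonal across tasks, and
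$$\operatorname{Cov}(r)=\sum_{d\ge1}(1-m_d)^2K^{(d)}.$$
The identity $m_d(2-m_d)+(1-m_d)^2=1$ proves unbiasedness. Every term of (2) is a nonnegative multiple of a Gram matrix, and entry $(i,j)$ involves only tasks $i$ and $j$. In local coefficients,
$$K^{(d)}_{ij}=\frac1{d!}\big\langle\mathbb E\nabla^dH_i,\ (A_iA_j^\top)^{\otimes d}\,\mathbb E\nabla^dH_j\big\rangle.$$

The residuals are centered. With $c_{ij}=\mathbb E r_ir_j$, the usual variance formula for a sample covariance reads
$$M\operatorname{Var}(\widehat C_r)_{ij}=\operatorname{Var}(r_ir_j)+\frac{c_{ii}c_{jj}+c_{ij}^2}{M-1}.\tag{9}$$
A diagonal entry gives the lower bound in (3). Each right side is at most $\mathbb E r_i^2r_j^2+c_{ii}c_{jj}$, which gives the upper bound. ∎

## C Proof of Euler approximation

### C.1 Gaussian tilt

Put $\tau_j=\tau\nu_j$ and write
$$H=\frac12\int_0^\infty e^{-\tau b^2/2}f_\tau\,d\tau,\qquad f_\tau(x)=U(x)\exp\Big\{-\frac12\sum_j\tau_j(x_j-a_j)^2\Big\}.\tag{10}$$
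The integral converges in $L^2$, so it commutes with Hermite projections.

For $-1<\rho<1$, Mehler's formula gives
$$T_\rho f(x):=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,X)=\sum_d\rho^df^{(d)}(x),$$
where $X$ is standard Gaussian. Put $z_j=1+\tau_j(1-\rho^2)$. Completing the square gives
$$T_\rho f_\tau(x)=\widetilde U\prod_jz_j^{-1/2}\exp\Big\{-\frac{\tau_j(\rho x_j-a_j)^2}{2z_j}\Big\}.\tag{11}$$
Here $\widetilde U$ is the mean of $U$ under the tilted Gaussian. It is a fixed polynomial in the quantities $(\rho x_j-a_j)/z_j$ and $(1-\rho^2)/z_j$. Formula (11) extends holomorphically to $|\rho|^2<1+1/\tau$, where $\operatorname{Re}z_j>0$.

### C.2 A complex bound

Let $\mathcal D_\theta$ be the closed disc with diameter $[-\theta/(2-\theta),1]$. Its points $s\ne1$ satisfy $\operatorname{Re}(1-s)^{-1}\ge1-\theta/2$. Put $s_\tau=(\tau+2)/(\tau+1)$, and suppose $\rho^2\in s_\tau\mathcal D_\theta$. Then $|\rho|^2\le2$ and $|z_j|\ge1/(\tau+1)$.

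Fix $j$ and put $c=\sqrt{\tau_j/(1+\tau_j)}$, $\zeta=c\rho$, and $h=ca_j$. Since $c^2s_\tau<1$, we have $|\zeta|<1$ and $\zeta^2\in\mathcal D_\theta$. Moreover,
$$\frac{\tau_j(\rho x_j-a_j)^2}{z_j}=\frac{(x_j-h)^2}{2(1-\zeta)}+\frac{(x_j+h)^2}{2(1+\zeta)}-x_j^2.$$
Both $(1\pm\zeta)^{-1}$ have positive real part, and their average is $(1-\zeta^2)^{-1}$. The real part of the display is therefore at least
$$(1-\theta/2)(|x_j|-|h|)^2-x_j^2\ge-\theta x_j^2/2-2|a_jx_j|.$$
Substitution in (11) yields
$$|T_\rho f_\tau(x)|\le B_\tau(x):=C(1+\tau)^C\exp\{\theta|x|^2/4+C|x|\}.\tag{12}$$

### C.3 Binomial truncation

For fixed $x$, define a holomorphic function of $s=\rho^2$ by
$$F(s)=\frac{1+\rho}2T_\rho f_\tau(x)+\frac{1-\rho}2T_{-\rho}f_\tau(x)=\sum_ds^{\lceil d/2\rceil}f_\tau^{(d)}(x).$$
It satisfies $F(1)=f_\tau(x)$, and $|F|\le3B_\tau(x)$ on $s_\tau\mathcal D_\theta$.

Let $s(w)=\theta w/(1-(1-\theta)w)$. This is the generating function of the waiting time for a success of probability $\theta$. The coefficients of $s(w)^j$ through degree $k/2$ thus sum to $\Pr\{J\ge j\}$. Consequently, the Taylor polynomial of $F(s(w))$ of degree $k/2$, evaluated at $w=1$, equals $\mathcal E_{k,\theta}f_\tau(x)$.

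Define $R>1$ by $R^{-1}=1-\theta/(\tau+2)$. The map $s$ has no pole in $|w|\le R$ and sends this disc to the disc with diameter $[s(-R),s(R)]$. Its endpoints satisfy
$$s(R)=s_\tau,\qquad |s(-R)|=\frac{\theta}{2-\theta-\theta/(\tau+2)}\le\frac{s_\tau\theta}{2-\theta}.$$
The image therefore lies in $s_\tau\mathcal D_\theta$. Summing Cauchy's coefficient bounds gives
$$|f_\tau(x)-\mathcal E_{k,\theta}f_\tau(x)|\le3B_\tau(x)\,\frac{\tau+2}\theta\exp\Big\{-\frac{\theta k}{2(\tau+2)}\Big\}.$$

Insert this in (10) and put $v=\tau+2$. It remains to observe that
$$\int_2^\infty v^C\exp\Big\{-\frac{b^2v}2-\frac{\theta k}{2v}\Big\}dv\le C'k^{C'}e^{-b\sqrt{\theta k}}.$$
For $v\le4\sqrt k/b$, use the arithmetic–geometric mean inequality. For larger $v$, use $e^{-b^2v/2}\le e^{-b\sqrt k}e^{-b^2v/4}$. This proves (5).

If $\varepsilon=1-p\theta/2>0$, Gaussian integration gives $\|e^{\theta|x|^2/4+C|x|}\|_p\le e^{C'/\varepsilon}$. Taking $\varepsilon$ fixed, or $\varepsilon=k^{-1/4}$, proves the two $L^p$ bounds. ∎

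## D Proof of the accuracy–moment trade-off

### D.1 A polynomial envelope

For $u\ge0$, define
$$V(u)=\frac12\min_{0<t\le1}\Big\{\frac{tu^2}{1+t}-\log t\Big\}=\begin{cases}u^2/4,&u\le2,\\ \varphi+(1+e^{-2\varphi})/2,&u=2\cosh\varphi,\ \varphi\ge0.\end{cases}$$
Its derivative is $u/2$ in the first range and $e^{-\varphi}$ in the second. Hence
$$0\le V'(u)\le\min\{u/2,\,1,\,2/u\}.\tag{13}$$
Integration by parts gives
$$\frac2\pi\int_0^\infty\frac{V(u)}{u^2}du=\frac2\pi\Big(1+\int_0^\infty e^{-\varphi}\tanh\varphi\,d\varphi\Big)=1.\tag{14}$$
At $u_p=p/\sqrt{p-1}$ we have $e^{2\varphi}=p-1$. Since $V(u)\le u^2/4$,
$$V(u_p)-V(u_p\sqrt{2/p})\ge V(u_p)-\frac{u_p^2}{2p}=\frac12\log(p-1).\tag{15}$$

**Lemma D.1 (Envelope).** Fix $p\ge2$, $\lambda>1$, and $j\in\{1,2\}$. Every real polynomial $W$ of degree at most $l$, where $l\ge1$, satisfies
$$|W(x)|+|\nabla W(x)|\le Cl^C\|W/S^j\|_p\exp\Big\{lV\Big(\lambda\sqrt{2/p}\,\frac{|x|}{\sqrt l}\Big)\Big\}.$$

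*Proof.* For the orthonormal Hermite basis and $0<t<1$, Mehler's formula gives
$$\sum_{|\alpha|\le l}h_\alpha(x)^2\le t^{-l}(1-t^2)^{-q/2}\exp\{t|x|^2/(1+t)\}.$$
Choose $t$ to be $l/(l+1)$ times the minimizer defining $V(|x|/\sqrt l)$. Cauchy–Schwarz gives
$$|W(x)|\le\sqrt e\,(l+1)^{q/4}\|W\|_2\,e^{lV(|x|/\sqrt l)}.$$
The same bound applies to each partial derivative, whose norm is at most $\sqrt l\,\|W\|_2$.

Apply these bounds to $W(\sigma\,\cdot)$ with $\sigma=\sqrt{p/2}/\lambda$. Hölder's inequality gives
$$\|W(\sigma\,\cdot)\|_2^2\le\sigma^{-q}\|W/S^j\|_p^2\,\big\|S^{2j}e^{(1-\sigma^{-2})|x|^2/2}\big\|_{p/(p-2)}.$$
The last norm is finite because $\sigma^2<p/2$. For $p=2$ it is a supremum norm. ∎

### D.2 The constraint from a pole

For a nonzero univariate polynomial $w$ and $y>0$, Poisson's inequality states
$$\log|w(iy)|\le\frac y\pi\int_{\mathbb R}\frac{\log|w(t)|}{t^2+y^2}dt.\tag{16}$$
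It follows by factoring $w$. The Poisson integral of $\log|t-c|$ is the larger of $\log|iy-c|$ and $\log|iy-\bar c|$.

**Lemma D.2 (Pole inequality).** Fix $j\in\{1,2\}$. Let $W_l$ be polynomials congruent to $U^j$ modulo $S$, along a sequence $l\to\infty$. Suppose
$$\log|W_l(x)|\le-\gamma\sqrt l+l\,\Phi(|x|/\sqrt l)\qquad(x\in\mathbb R^q),$$
where $\Phi$ is continuous and $|\Phi(u)|\le C\log(1+u^2)$. Then
$$\gamma\le\frac{2b}\pi\int_0^\infty\frac{\Phi(u)}{u^2}du.$$

*Proof.* Take $z=x_0+iye_1$ from Lemma A.1, so that $W_l(z)=U(z)^j\ne0$. Apply (16) on the line $x_0+te_1$ and substitute $t=u\sqrt l$. This gives
$$\gamma+\frac{j\log|U(z)|}{\sqrt l}\le\frac y\pi\int_{\mathbb R}\frac{\Phi(|x_0/\sqrt l+ue_1|)}{u^2+y^2/l}du.$$
We have $|x_0/\sqrt l+ue_1|^2\le C(u^2+y^2/l)$, and $\log(1+Cv)/v$ decreases in $v$. The integrand is therefore dominated by the integrable function $C\log(1+Cu^2)/u^2$. Let $l\to\infty$ and then $y\to b$. ∎

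### D.3 Proof of Theorem 4.1

Put $W=S(H-Q_k)=U-SQ_k$. For large $k$, its degree is at most $l=k+2$.

*Part (a).* Suppose $\|H-Q_k\|_p\le e^{-\gamma'\sqrt k}$ along a subsequence. By Lemma D.1, Lemma D.2 applies with any $\gamma<\gamma'$ and $\Phi(u)=V(\lambda u\sqrt{2/p})$. Equation (14) gives $\gamma\le b\lambda\sqrt{2/p}$. Let $\gamma\uparrow\gamma'$ and $\lambda\downarrow1$.

*Part (b).* Take any $g>0$ exceeding the limit inferior in (7). Along a subsequence, the $L^2$ and $L^p$ envelopes together give
$$\log|W(x)|\le-\gamma\sqrt l+l\,\Phi_g(\lambda|x|/\sqrt l),\qquad\Phi_g(u)=\min\{V(u),\,g+V(u\sqrt{2/p})\}.$$
This holds eventually for each $\gamma<b\sqrt\theta$ and $\lambda>1$. The strict choice of $g$ absorbs the term $\gamma\sqrt l$ in the $L^p$ envelope. Lemma D.2 yields
$$\sqrt\theta\le\frac2\pi\int_0^\infty\frac{\Phi_g(u)}{u^2}du.\tag{17}$$

By (13), $V(u)-V(u\sqrt{2/p})\le(1-2/p)u^2/4$. The right side of (17) is thus at most
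$$\sqrt{2/p}+\frac2\pi\int_0^\infty\min\Big\{\frac{1-2/p}4,\frac g{u^2}\Big\}du=\sqrt{2/p}+\frac2\pi\sqrt{(1-2/p)g}.$$
Solving for $g$ proves (7).

*Part (c).* When $\theta=1$, equations (14) and (17) force $\Phi_g=V$ everywhere, by continuity. Equation (15) then gives $g\ge\frac12\log(p-1)$. For the upper bound, hypercontractivity gives $\|Q_k\|_p\le(p-1)^{k/2}\|Q_k\|_2$ (Nelson, 1973). The norms $\|Q_k\|_2$ are bounded, and $H\in L^p$.

*Part (d).* Absorb the mean into $G_k$ and put $W=S^2(H^2-F_kH-G_k)$. This polynomial is congruent to $U^2$ modulo $S$ and has degree at most $l=2k+O(1)$. The argument of part (a), with $j=p=2$, gives $\|W/S^2\|_2\ge e^{-(b+o(1))\sqrt l}$. ∎

### D.4 Proof of Corollary 4.2

In parts (a) and (b), the residuals tend to zero in $L^2$. Hence $\operatorname{Var}(r_i^2)=\|r_i\|_4^4-o(1)$. Both parts follow from (3), Theorem 3.2, and Theorem 4.1 with $p=4$.

For (d), choose a task with the smallest pole distance and add a constant to $Q_i$ to center its residual. Equation (9) bounds the normalized error below by $\operatorname{Var}(H_i^2-2Q_iH_i+Q_i^2)$. Theorem 4.1(d) applies. This also gives the lower bound in (c), and (3) and (6) give its upper bound. ∎

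## E Proof of the error in probability

Put $l=k+2$, $W=Sr$, and $f(u)=4V(u)-u^2/2$. Differentiation shows that $f$ increases up to $u=4/\sqrt3$, where it equals $2\log3$, and then decreases. Substitution gives
$$2I(\mu)=\mu-\max_{0\le u\le\sqrt{2\mu}}f(u).\tag{18}$$
By (13), $V(\lambda u)\le V(u)+2\log\lambda$ for $\lambda>1$. Lemma D.1 therefore gives, uniformly in $x$,
$$|r(x)|+|W(x)|+|\nabla W(x)|\le e^{o(k)}\|r\|_2\,e^{lV(|x|/\sqrt l)}.\tag{19}$$

### E.1 Residual tails

**Lemma E.1 (Attainment of the envelope).** For $u,\varepsilon>0$ and all large $k$,
$$\Pr\{|r|\ge e^{k(V(u)-\varepsilon)}\}\ge e^{-k(u^2/2+\varepsilon)}.$$

*Proof.* Fix $0<\delta<u$. We claim that, for all large $k$, the shell $\big||x|/\sqrt l-u\big|\le\delta$ contains a point with $|W(x)|\ge e^{l(V(u)-3\delta)}$.

Suppose this fails along a subsequence. Since $V$ is 1-Lipschitz, $\log|W|\le l(V(|x|/\sqrt l)-2\delta)$ on the shell. Off the shell, use Lemma D.1 and $\|r\|_2\le e^{-(b+o(1))\sqrt k}$. Lemma D.2 then applies with any $\gamma<b$, any $\lambda>1$, and
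$$\Phi(v)=V(\lambda v)-(\delta-|v-u|)_+.$$
It gives $b\le b(\lambda-c)$, with $c>0$ independent of $\lambda$. This is false for $\lambda$ near one, which proves the claim.

By (19), $|\nabla W|\le e^{l(V(u)+2\delta)}$ within unit distance of the chosen point. Thus $|W|\ge\frac12e^{l(V(u)-3\delta)}$ on the ball of radius $e^{-6\delta l}$ around it. On this ball $S=O(k)$. Its Gaussian measure is at least $\exp\{-l(u+\delta)^2/2-6q\delta l-o(k)\}$. Take $\delta$ small. ∎

### E.2 Proof of Theorem 5.1

Let $Y_1,\dots,Y_M$ be the sampled values of $r^2$. Then
$$\widehat K-\operatorname{Var}H=\frac M{M-1}(\bar Y-\mathbb EY_1)+\frac{\mathbb EY_1-M\bar r^2}{M-1}.$$
The last term is $O_P(1/M)$, and $I(\mu)<\mu$. It suffices to treat $\bar Y-\mathbb EY_1$.

*Upper bound.* Fix $\xi>\sqrt{2\mu}$. With probability tending to one, all states satisfy $|x|\le\xi\sqrt l$. The function $2V(u)-u^2/2$ is nonincreasing. Polar integration of (19) gives
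$$\mathbb E[r^2;|x|>\xi\sqrt l]\le\exp\{k(2V(\sqrt{2\mu})-\mu)+o(k)\}\le e^{-kI(\mu)+o(k)},$$
$$M^{-1}\mathbb E[r^4;|x|\le\xi\sqrt l]\le\exp\Big\{k\Big(\max_{u\le\xi}f(u)-\mu\Big)+o(k)\Big\}.$$
These bound the bias and variance of the truncated sample mean. Apply Chebyshev's inequality and let $\xi\downarrow\sqrt{2\mu}$.

*Lower bound.* We use the concentration inequality of Esseen (1968). For independent identically distributed real variables and $h>0$, it states
$$\sup_z\Pr\Big\{z\le\sum_{i=1}^MY_i\le z+h\Big\}\le C_0\Big(M\,\mathbb E\min\Big\{1,\frac{(Y_1-Y_2)^2}{h^2}\Big\}\Big)^{-1/2},$$
with an absolute constant $C_0$.

Fix $\eta>0$ and put $h=2Me^{-k(I(\mu)+\eta)}$. By (18), there is $0<u<\sqrt{2\mu}$ with $f(u)>\mu-2I(\mu)-\eta$. Apply Lemma E.1 to $Y_1$ with $\varepsilon<V(u)$, and note that $\Pr\{Y_2\le1\}\to1$. The quantity in parentheses is at least
$$e^{-o(k)}\min\big\{e^{k(\mu-u^2/2-\varepsilon)},\ e^{k(\eta-5\varepsilon)}\big\}.$$
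It tends to infinity for small $\varepsilon$. Hence $\Pr\{|\bar Y-\mathbb EY_1|\le e^{-k(I(\mu)+\eta)}\}\to0$. ∎

## F Proof of the turning degree

### F.1 A Poisson integral

For $z=w+1/w$ with $|w|\ge1$, consider $\frac12+\log|w|+\frac12\operatorname{Re}w^{-2}$. This function is harmonic in the upper half-plane, is continuous up to the boundary, grows logarithmically, and equals $V(|z|)$ for real $z$. It therefore equals its Poisson integral. At $y=2\sinh\varphi$ we obtain
$$D(y):=\frac y\pi\int_{\mathbb R}\frac{V(|u|)}{u^2+y^2}du=\varphi+\frac{1-e^{-2\varphi}}2=\frac12\min_{0<t<1}\Big\{\frac{y^2t}{1-t}-\log t\Big\}.$$
From now on, $y=\kappa^{-1/2}$.

### F.2 Residual energy

Fix $\varepsilon>0$ and use the positive real parameter $\rho$ with $\rho^2=1+1/(\tau+\varepsilon)$ in (11). The exponential factors are at most one, and $z_j\ge\varepsilon/(\tau+\varepsilon)$. Hence $\|T_\rho f_\tau\|_2\le C_\varepsilon(1+\tau)^C$, independently of $b$.

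The Hermite components of this function are $\rho^df_\tau^{(d)}$. Indeed, the computation in Appendix C.2 with $\theta=1$ bounds (11) by a multiple of $e^{|x|^2/4+C|x|}$ on compact subsets of $|\rho|^2<1+1/\tau$. Each Hermite coefficient is thus holomorphic there, and the identity extends from $|\rho|<1$.

Put $t=\rho^{-2}$, so that $\tau+\varepsilon=t/(1-t)$. Parseval's identity and (10) give
$$\|r\|_2\le C_\varepsilon\int_0^\infty(1+\tau)^Ce^{-\tau b^2/2}t^{k/2}d\tau.$$
Retain a factor $e^{-\tau}$ for integrability and maximize the remaining exponential. Taking the limit and then letting $\varepsilon\downarrow0$ yields
$$\limsup k^{-1}\log\|r\|_2\le-D(y).\tag{20}$$

### F.3 Fourth moment

Put $W=Sr$ and $l=k+2$. Since $S\le(1+b^2)(1+|x-a|^2)$, Lemma D.1 with $j=1$ holds with an extra factor $1+b^2=O(k)$. Thus (19) remains valid. Because $\max f=2\log3$, every subsequential limit $g$ of $k^{-1}\log(\|r\|_4/\|r\|_2)$ lies in $[0,\frac12\log3]$. Fix such a subsequence.

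Choose a real unit vector $v$ with $\nu=v^\top Nv$ close to one and $U(a+tv)\not\equiv0$ as a polynomial in $t$. The point $z=a+ibv/\sqrt\nu$ is a zero of $S$. The value $|W(z)|=|U(z)|$ stays bounded away from zero as $b\to\infty$.

Apply (16) on the line $a+tv$, using both the $L^2$ and $L^4$ envelopes. Divide by $k$, pass to the limit by dominated convergence, and let $\lambda,\nu\to1$. This gives
$$-\liminf\frac{\log\|r\|_2}k\le\frac y\pi\int_{\mathbb R}\frac{\min\{V(|u|),\,g+V(|u|/\sqrt2)\}}{u^2+y^2}du\le D(y).$$
By (20), both inequalities are equalities. Hence $k^{-1}\log\|r\|_2\to-D(y)$, and (15) forces $g=\frac12\log3$. It follows that
$$b^{-2}\log\mathbb E r^4\to\kappa\{2\log3-4D(y)\}=\Lambda(\kappa).$$

The function $\Lambda$ is a maximum of affine functions and is therefore convex. Choosing $t=1/3$ gives $\Lambda\ge-1$. The maximizing $t$ solves $\kappa=t/(1-t)^2$, so equality holds exactly when $\kappa=3/4$. ∎
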